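# A Short Proof of the Dynamic Programming Classification for Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most algorithms for distributionally robust reinforcement learning solve a robust Bellman equation, so it matters when that equation gives the max-min value. Wang, Si, Blanchet and Zhou settled this question for 36 combinations of controller and adversary attributes. We give a short proof of their entire classification, for arbitrary action and ambiguity sets. The 31 positive cases come from one classical telescoping identity. The hardest one, a history-dependent controller facing a non-convex Markov adversary, reduces to the convex case by independent sampling and needs no recursively constructed adversary. The five negative cases follow from the same identity, applied to a single model with two states and two actions, at every discount factor. Two hypotheses of the original results turn out to be unnecessary.

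## 1 Introduction

A policy trained in one environment is often deployed in another. A robust Markov decision process (RMDP) models the discrepancy by an adversary who selects the transition probabilities. Computation in this model usually rests on the dynamic programming principle (DPP), which identifies the max-min value with the solution of a robust Bellman equation.

The DPP can fail when the controller uses more information than the adversary. Wang, Si, Blanchet and Zhou (2023), cited below as WSBZ, determined which formulations always satisfy it. Their proof has three sources of length.

1. **Repeated verification.** Four separate inductions over a truncated horizon turn one-step inequalities into bounds on the value.
2. **A recursive adversary.** A Markov adversary is built one period at a time. Each step projects the controller's policy onto the current state, under the law generated by the previous steps.
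3. **Separate counterexamples.** The negative cases use three models, with three, three and six states.

We replace the inductions by one identity, remove the recursion, and use one model with two states.

### 1.1 Results and Methodology

Each player may be Markov time-homogeneous (S), Markov (M) or history-dependent (H). Order these attributes by $\mathrm S<\mathrm M<\mathrm H$, and write $(\mathrm U,\mathrm V)$ for a controller of type U facing an adversary of type V. Table 1 is the classification to be proved.

**Table 1.** The 36 cases of WSBZ. A check means that the DPP holds in every instance. A cross means that it fails in some instance.

| Controller | Adversary | Six pairs with $\mathrm U\le \mathrm V$ | (H, M) | (M, S) | (H, S) |
|---|---|:-:|:-:|:-:|:-:|
| Randomized or deterministic | SA-rectangular | ✓ | ✓ | ✓ | ✓ |
| Randomized | S-rectangular, convex | ✓ | ✓ | ✓ | ✓ |
| Randomized | S-rectangular, non-convex | ✓ | ✓ | ✗ | ✗ |
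| Deterministic | S-rectangular, convex or not | ✓ | ✗ | ✗ | ✗ |

We also prove the general results behind the table, namely Theorems 1–5 of WSBZ and their corollaries. Their Theorem 6, on an asymptotically optimal learning policy, is a separate result that we do not treat.

**Residuals.** The value of any pair of policies differs from the Bellman value by the expected discounted sum of one-step residuals. For a positive case it suffices to control the sign of these residuals. For a negative case we compute the first two of them.

**Sampling.** A Markov adversary can imitate any kernel in the convex hull of its ambiguity set by drawing its moves independently before play begins. Some realization of the draws is at least as harmful as the average. Thus the one-step minimax argument that settles the second row of Table 1 also settles (H, M) in the third row. WSBZ treat these by different arguments.

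The proof needs no compactness in the convex case. In the SA-rectangular case, the DPP does not require the controller to have access to deterministic actions. The only substantial results we import are Banach's fixed point theorem and the finite-dimensional minimax theorem, both of which WSBZ also use.

### 1.2 Literature Review

Dynamic programming for discounted games goes back to Shapley (1953). SA-rectangular RMDPs were studied by González-Trejo et al. (2002), Iyengar (2005), and Nilim and El Ghaoui (2005). The S-rectangular theory was developed by Le Tallec (2007), Xu and Mannor (2010), and Wiesemann et al. (2013). Li and Shapiro (2023) study duality over a finite horizon.

Short proofs of parts of Table 1 are known. Grand-Clément et al. (2023, Proposition 2.2) equate the values against time-homogeneous and history-dependent adversaries for compact convex ambiguity sets. Suilen and Pérez (2026, Lemma 8) give a brief operator proof of this for randomized controllers. These optimality statements do not cover the last two rows of the table. The lecture notes of Grand-Clément (2026) include sections on non-convex sets and time-varying adversaries, which we have not compared with our argument in detail. Wang and Si (2025) treat average rewards. The proof in WSBZ is the only proof of the full classification that we know.

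Our ingredients have the following origins.

- The residual identity is classical. Versions of it underlie discrepancy functions (Hernández-Lerma and Lasserre, 1996), reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002).
- The nearly optimal one-step choices in Theorems 1 and 2, and in the SA-rectangular case, are essentially those of WSBZ.
- Sampling moves in advance is Kuhn's (1953) passage from behavioral to mixed strategies. The averaging calculation also appears in Appendix F of WSBZ, where it serves to compare RMDPs with the model of Xu and Mannor. Grand-Clément et al. (2023) read a convex ambiguity set as a set of mixed actions.
- Our counterexample borrows the matching-pennies transition, and the use of a past state as a coin, from Section 5 of WSBZ.

Our contribution is the shorter route to the classification, chiefly the reduction of (H, M) to the convex case and the single two-state counterexample.

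### 1.3 Remark on Paper Organization

Section 2 defines the model. Sections 3 and 4 state the positive results, and Section 5 gives the counterexample. The appendices contain all proofs in full.

## 2 Robust MDPs: Definitions

Let $S$ and $A$ be finite sets of states and actions, let $r:S\times A\to[0,1]$, and let $\gamma\in(0,1)$. We write $\mathcal P(F)$ for the probability distributions on a finite set $F$, and $\nu(u)=\sum_s\nu(s)u(s)$. An element $p\in\mathcal P(S)^A$ lists a next-state distribution $p_a$ for each action $a$.

### 2.1 Controller's and Adversary's Policies

A history is a sequence $h_t=(s_0,a_0,\dots,s_t)$, and $s(h)$ denotes the last state of $h$. A controller's policy $\pi$ maps histories to $\mathcal P(A)$. An adversary's policy $\kappa$ maps histories to $\mathcal P(S)^A$. We write their entries as $\pi(a|h)$ and $\kappa(s'|h,a)$.

Fix arbitrary non-empty sets $\mathcal Q\subset\mathcal P(A)$ and $\mathcal P_s\subset\mathcal P(S)^A$ for $s\in S$. The history-dependent classes are
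$$
\Pi_{\mathrm H}=\{\pi:\pi(h)\in\mathcal Q\text{ for all }h\},\qquad 
\mathrm K_{\mathrm H}=\{\kappa:\kappa(h)\in\mathcal P_{s(h)}\text{ for all }h\}.
$$
The subclasses $\Pi_{\mathrm M},\mathrm K_{\mathrm M}$ consist of the policies that depend on $h_t$ only through $(t,s_t)$. The subclasses $\Pi_{\mathrm S},\mathrm K_{\mathrm S}$ consist of those that depend only on $s_t$.

The controller is *randomized* if $\mathcal Q=\mathcal P(A)$ and *deterministic* if $\mathcal Q=\mathcal Q^{\mathrm D}:=\{\delta_a:a\in A\}$. The adversary just defined is *S-rectangular*. It is *SA-rectangular* if every $\mathcal P_s$ is a product $\prod_{a}\mathcal P_{s,a}$.

### 2.2 The Max-Min Control Problem

An initial distribution $\mu$ and any two policies, whether or not they belong to these classes, determine the law of the states $X_t$ and actions $A_t$. The path $(s_0,a_0,\dots,s_t,a_t)$ has probability
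$$
\mu(s_0)\prod_{k=0}^{t}\pi(a_k|h_k)\prod_{k=0}^{t-1}\kappa(s_{k+1}|h_k,a_k).\tag{2.1}
$$
Let $H_t$ be the random history at time $t$. Define
$$
v(\mu,\pi,\kappa)=E_\mu^{\pi,\kappa}\sum_{t\ge0}\gamma^t r(X_t,A_t),\qquad 
v(\mu,\Pi,\mathrm K)=\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}v(\mu,\pi,\kappa).
$$

## 3 Dynamic Programming Principles

The robust Bellman equation is
$$
u(s)=\sup_{\phi\in\mathcal Q}\inf_{p\in\mathcal P_s}\sum_a\phi(a)\big[r(s,a)+\gamma p_a(u)\big],\qquad s\in S.\tag{3.1}
$$

**Proposition 1.** *Equation (3.1) has exactly one solution $u^*$, and $0\le u^*\le1/(1-\gamma)$.*

**Definition 1.** The pair $(\Pi,\mathrm K)$ *satisfies the DPP* if $v(\mu,\Pi,\mathrm K)=\mu(u^*)$ for every $\mu\in\mathcal P(S)$.

For $\phi\in\mathcal P(A)$ and $p\in\mathcal P(S)^A$, define the *residual*
$$
d_s(\phi,p)=\sum_a\phi(a)\big[r(s,a)+\gamma p_a(u^*)\big]-u^*(s).
$$
It is affine in each argument, and (3.1) says that
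$$
\sup_{\phi\in\mathcal Q}\inf_{p\in\mathcal P_s}d_s(\phi,p)=0,\qquad s\in S.\tag{3.2}
$$

**Lemma 1 (Residual identity).** *For every $\mu$ and any two policies $\pi,\kappa$,*
$$
v(\mu,\pi,\kappa)-\mu(u^*)=\sum_{t\ge0}\gamma^tE_\mu^{\pi,\kappa}\,d_{X_t}\big(\pi(H_t),\kappa(H_t)\big).\tag{3.3}
$$

### 3.1 The General Case

**Theorem 1** (WSBZ, Theorem 1). *All nine pairs of classes satisfy $v(\mu,\Pi,\mathrm K)\ge\mu(u^*)$. If $\mathrm U\le\mathrm V$, then $(\Pi_{\mathrm U},\mathrm K_{\mathrm V})$ satisfies the DPP.*

By (3.2), the controller can keep every residual almost non-negative using only the current state. The adversary can keep every residual almost non-positive by replying to $\pi(h)$, which takes no more information than $\pi$ itself uses. The proof is in Appendix B.1.

### 3.2 The Inf-Sup Equation

The function $u^*$ also solves (3.1) with the supremum and infimum exchanged precisely when
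$$
\inf_{p\in\mathcal P_s}\sup_{\phi\in\mathcal Q}d_s(\phi,p)=0,\qquad s\in S.\tag{3.4}
$$
In that case a single reply at each state works against all controller actions.

**Theorem 2** (WSBZ, Theorem 2). *If (3.4) holds, then for all nine pairs of classes and every $\mu$,*
$$
\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}v(\mu,\pi,\kappa)=\inf_{\kappa\in\mathrm K}\sup_{\pi\in\Pi}v(\mu,\pi,\kappa)=\mu(u^*).
$$

When $\mathcal Q$ is convex, such a reply always exists in the convex hull of the ambiguity set.

**Lemma 2.** *If $\mathcal Q$ is convex, then $\inf_{p\in\operatorname{conv}\mathcal P_s}\sup_{\phi\in\mathcal Q}d_s(\phi,p)=0$ for every $s$.*

**Corollary 2.1** (cf. WSBZ, Corollary 2.1 and Theorem 3). *Condition (3.4), and hence the conclusion of Theorem 2, holds in each of the following cases:*

1. *$\mathcal Q$ and all the sets $\mathcal P_s$ are convex.*
2. *The adversary is SA-rectangular and $\mathcal Q$ is arbitrary.*

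WSBZ additionally assume compactness on one side in case 1, and $\mathcal Q^{\mathrm D}\subset\mathcal Q$ in case 2. The corollary gives the first two rows of Table 1. The proofs are in Appendices A.3, B.2 and B.3.

### 3.3 Convex Controllers Versus Markov Adversaries

**Theorem 3** (WSBZ, Theorem 4). *If $\mathcal Q$ is convex, then $(\Pi_{\mathrm H},\mathrm K_{\mathrm M})$ satisfies the DPP.*

This is the last check mark in Table 1. The proof, in Appendix B.4, samples a Markov adversary whose mean is the reply supplied by Lemma 2.

**Remark 1.** The sampling law depends on neither $\pi$ nor $\mu$. The argument works because (2.1) contains only one adversarial factor from each period. A time-homogeneous adversary must reuse its draw whenever a state is revisited, so the argument does not apply to it.

## 4 Optimality of Markov Time-Homogeneous Policies

For $\eta\ge0$, call a rule $\Delta:S\to\mathcal Q$ *$\eta$-optimal* if $d_s(\Delta(s),p)\ge-\eta$ for all $s$ and all $p\in\mathcal P_s$. We regard $\Delta$ as an element of $\Pi_{\mathrm S}$.

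**Theorem 4** (WSBZ, Theorem 5). *Let $(\Pi,\mathrm K)$ be any of the nine pairs, and suppose that $v(\mu,\Pi,\mathrm K)=\mu(u^*)$. Then every $\eta$-optimal rule $\Delta$ satisfies*
$$
0\le v(\mu,\Pi,\mathrm K)-\inf_{\kappa\in\mathrm K}v(\mu,\Delta,\kappa)\le\frac{\eta}{1-\gamma}.
$$

In two common settings, a $0$-optimal rule can be read from the function
$$
q^*(s,a)=r(s,a)+\gamma\inf_{p\in\mathcal P_s}p_a(u^*).
$$

**Proposition 2** (cf. WSBZ, Corollary 1.1 and Theorem 3). *Suppose that $\mathcal Q=\mathcal Q^{\mathrm D}$, or that the adversary is SA-rectangular and $\mathcal Q^{\mathrm D}\subset\mathcal Q$. Then $u^*=\max_aq^*(\cdot,a)$, every deterministic rule that is greedy for $q^*$ is $0$-optimal, and $q^*$ is the only solution of*
$$
q(s,a)=r(s,a)+\gamma\inf_{p\in\mathcal P_s}p_a\big(\max_bq(\cdot,b)\big).\tag{4.1}
$$

Both results are proved in Appendix C.

## 5 Absence of the DPP: One Counterexample

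Fix any $\gamma\in(0,1)$. Let $S=\{0,1\}$, $A=\{-1,+1\}$ and $r(s,a)=s$. State 1 always leads to state 0. At state 0 the adversary chooses $\theta\in\Theta$. Action $a$ then leads to state 1 with probability $(1+a\theta)/2$, and otherwise the process stays at 0. The adversary is non-convex if $\Theta=\{-1,1\}$ and convex if $\Theta=[-1,1]$.

### 5.1 Randomized Controllers

**Lemma 3.** *If $\mathcal Q=\mathcal P(A)$ and $\Theta=\{-1,1\}$, then*
$$
v(\delta_0,\Pi_{\mathrm H},\mathrm K_{\mathrm S})\ge v(\delta_0,\Pi_{\mathrm M},\mathrm K_{\mathrm S})\ge u^*(0)+\frac{\gamma^3}{4(2+\gamma)}.
$$

The controller leans toward one action at time 0 and plays the other at time 1. The terms linear in $\theta$ cancel. A positive multiple of $\theta^2$ remains, because the adversary must use the same $\theta$ twice.

### 5.2 Deterministic Controllers

**Lemma 4.** *Let $\mathcal Q=\mathcal Q^{\mathrm D}$, let $\Theta$ be either of the two sets above, and let $\nu$ be uniform on $S$. Then*
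$$
v(\delta_0,\Pi_{\mathrm H},\mathrm K_{\mathrm S})\ge v(\delta_0,\Pi_{\mathrm M},\mathrm K_{\mathrm S})\ge u^*(0)+\frac{3\gamma^2}{4},
\qquad
v(\nu,\Pi_{\mathrm H},\mathrm K_{\mathrm M})\ge\nu(u^*)+\frac{\gamma^2}{2}.
$$

These lemmas, proved in Appendix D, give all five crosses in Table 1.

**Remark 2.** No smaller model is a counterexample. With only one state or only one action, one player has no choice to make, so (3.4) holds and Theorem 2 applies.

## 6 Conclusion

The controller can always secure the Bellman value, so the DPP depends on whether the adversary can hold it to that value. The adversary can do so if it has enough information to reply at each history, or if one reply per state suffices. When that single reply lies only in the convex hull of the ambiguity set, a Markov adversary can sample it. One two-state model shows that the DPP fails in all the remaining cases of Table 1.

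## References

González-Trejo, J., Hernández-Lerma, O., and Hoyos-Reyes, L. F. (2002). Minimax control of discrete-time stochastic systems. *SIAM Journal on Control and Optimization*, 41(5):1626–1659.

Grand-Clément, J. (2026). Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672.

Grand-Clément, J., Petrik, M., and Vieille, N. (2023). Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

Hernández-Lerma, O. and Lasserre, J. B. (1996). *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. Springer.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*.

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press.

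Le Tallec, Y. (2007). *Robust, Risk-Sensitive, and Data-Driven Control of Markov Decision Processes*. PhD thesis, MIT.

Li, Y. and Shapiro, A. (2023). Rectangularity and duality of distributionally robust Markov decision processes. Preprint.

Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of ICML*.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176.

Suilen, M. and Pérez, G. A. (2026). The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

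Wang, S. and Si, N. (2025). Bellman optimality of average-reward robust Markov decision processes with a constant gain. arXiv:2509.14203.

Wang, S., Si, N., Blanchet, J., and Zhou, Z. (2023). On the foundation of distributionally robust reinforcement learning. arXiv:2311.09018. Numbering refers to the August 2025 version.

Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research*, 38(1):153–183.

Xu, H. and Mannor, S. (2010). Distributionally robust Markov decision processes. In *Advances in Neural Information Processing Systems*, 23.

# Appendices

Throughout, $\epsilon>0$ is arbitrary and $\epsilon'=\epsilon/(1-\gamma)$.

## A Proofs of Auxiliary Results

### A.1 Proof of Proposition 1

Changing $u$ by at most $c$ in the sup norm changes each bracket in (3.1), and hence the right side, by at most $\gamma c$. The right side is therefore a contraction of $\mathbb R^S$. It maps $[0,1/(1-\gamma)]^S$ into itself, so Banach's fixed point theorem gives the claim. ∎

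### A.2 Proof of Lemma 1

Given $H_t$, the pair $(A_t,X_{t+1})$ equals $(a,s')$ with probability $\pi(a|H_t)\kappa(s'|H_t,a)$. Hence the $t$-th term on the right of (3.3) is
$$
E_\mu^{\pi,\kappa}\big[\gamma^tr(X_t,A_t)+\gamma^{t+1}u^*(X_{t+1})-\gamma^tu^*(X_t)\big].
$$
Sum over $t$. Since $u^*$ is bounded, its terms telescope to $-\mu(u^*)$. ∎

### A.3 Proof of Lemma 2

We use von Neumann's minimax theorem in the following form, a special case of Sion (1958). If $C$ and $D$ are non-empty compact convex subsets of Euclidean spaces, and $f$ is continuous on $C\times D$ and affine in each argument, then $\min_D\max_Cf=\max_C\min_Df$.

Apply this to $d_s$ on the closures of $\mathcal Q$ and $\operatorname{conv}\mathcal P_s$. Since $d_s$ is uniformly continuous on $\mathcal P(A)\times\mathcal P(S)^A$, removing the closures changes neither side. Thus
$$
\inf_{\operatorname{conv}\mathcal P_s}\sup_{\mathcal Q}d_s=\sup_{\mathcal Q}\inf_{\operatorname{conv}\mathcal P_s}d_s=\sup_{\mathcal Q}\inf_{\mathcal P_s}d_s=0.
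$$
The second equality holds because $d_s$ is affine in $p$, and the third is (3.2). ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

By (3.2), for each $s$ there are $\Delta(s)\in\mathcal Q$ and a map $b_s:\mathcal Q\to\mathcal P_s$ such that
$$
d_s(\Delta(s),p)\ge-\epsilon\quad\text{for all }p\in\mathcal P_s,\qquad 
d_s(\phi,b_s(\phi))\le\epsilon\quad\text{for all }\phi\in\mathcal Q.
$$
The first inequality and (3.3) give
$$
v(\mu,\Delta,\kappa)\ge\mu(u^*)-\epsilon'\qquad\text{for all }\kappa\in\mathrm K_{\mathrm H}.\tag{B.1}
$$
Since $\Delta\in\Pi_{\mathrm S}$, this proves the lower bound for all nine pairs.

Given $\pi\in\Pi_{\mathrm U}$, set $\kappa(h)=b_{s(h)}(\pi(h))$. This depends on $h$ only through $s(h)$ and $\pi(h)$, so $\kappa\in\mathrm K_{\mathrm U}\subset\mathrm K_{\mathrm V}$. The second inequality and (3.3) give $v(\mu,\pi,\kappa)\le\mu(u^*)+\epsilon'$, which proves the upper bound. ∎

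### B.2 Proof of Theorem 2

By (3.4), choose $\bar p(s)\in\mathcal P_s$ with $d_s(\phi,\bar p(s))\le\epsilon$ for all $\phi\in\mathcal Q$. Then $\bar p\in\mathrm K_{\mathrm S}\subset\mathrm K$, and
$$
\mu(u^*)\le\sup_\Pi\inf_{\mathrm K}v\le\inf_{\mathrm K}\sup_\Pi v\le\sup_{\pi\in\Pi}v(\mu,\pi,\bar p)\le\mu(u^*)+\epsilon'.
$$
The first inequality is Theorem 1, and the last follows from (3.3). ∎

### B.3 Proof of Corollary 2.1

Case 1 is Lemma 2. In case 2, fix $s$ and choose each $\bar p_a\in\mathcal P_{s,a}$ to minimize $p_a(u^*)$ to within $\epsilon$. These rows form an element $\bar p\in\mathcal P_s$, and for every $\phi\in\mathcal Q$,
$$
d_s(\phi,\bar p)\le\inf_{p\in\mathcal P_s}d_s(\phi,p)+\epsilon\le\epsilon.
$$
Thus $\inf\sup d_s\le0$. The reverse inequality follows from (3.2), since $\inf\sup\ge\sup\inf$. ∎

### B.4 Proof of Theorem 3

By Lemma 2, choose $\bar p(s)\in\operatorname{conv}\mathcal P_s$ with $d_s(\phi,\bar p(s))\le\epsilon$ for all $\phi\in\mathcal Q$. Each $\bar p(s)$ is the mean of a finitely supported distribution on $\mathcal P_s$. Draw $\hat\kappa(t,s)$ from that distribution, independently over all $(t,s)$. Every realization of $\hat\kappa$ belongs to $\mathrm K_{\mathrm M}$.

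Fix $\mu$ and $\pi\in\Pi_{\mathrm H}$, and let $\mathbb E$ denote expectation over the draws. For a fixed path, the adversarial factors in (2.1) belong to distinct periods and so are independent. The expected probability of the path under $\hat\kappa$ is therefore its probability under the time-homogeneous policy $\bar p$.

Multiplying by $\gamma^tr(s_t,a_t)\ge0$ and summing over all finite paths gives $\mathbb E\,v(\mu,\pi,\hat\kappa)=v(\mu,\pi,\bar p)$. Hence, by (3.3),
$$
\inf_{\kappa\in\mathrm K_{\mathrm M}}v(\mu,\pi,\kappa)\le\mathbb E\,v(\mu,\pi,\hat\kappa)=v(\mu,\pi,\bar p)\le\mu(u^*)+\epsilon'.
$$
Theorem 1 supplies the matching lower bound. ∎

## C Proofs for Section 4

*Proof of Theorem 4.* The left inequality holds because $\Delta\in\Pi$. The right inequality is (B.1) with $\eta$ in place of $\epsilon$. ∎

*Proof of Proposition 2.* Under either hypothesis, every $\phi\in\mathcal Q$ satisfies
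$$
\inf_{p\in\mathcal P_s}d_s(\phi,p)=\sum_a\phi(a)q^*(s,a)-u^*(s).
$$
Indeed, either $\phi$ is a point mass or the rows of $p$ can be minimized separately. Since $\mathcal Q^{\mathrm D}\subset\mathcal Q$, equation (3.2) gives $u^*=\max_aq^*(\cdot,a)$, and greedy rules are $0$-optimal. Substituting this into the definition of $q^*$ gives (4.1). The right side of (4.1) is a contraction by the argument of Appendix A.1, so the solution is unique. ∎

## D Proofs for Section 5

Represent $\phi$ by its mean $x\in[-1,1]$. The probability of moving from 0 to 1 is then $(1+x\theta)/2$. For either choice of $\Theta$, its minimum over $\theta$ is $(1-|x|)/2$. Its max-min value $m$ is thus $1/2$ for a randomized controller and $0$ for a deterministic one.

Put $c=1/(1+\gamma m)$, $u(0)=\gamma mc/(1-\gamma)$ and $u(1)=u(0)+c$. The residuals of this function are
$$
d_1=1-\gamma mc-c=0,\qquad d_0(x,\theta)=\gamma c\Big(\frac{1+x\theta}{2}-m\Big).
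$$
They satisfy (3.2), so $u=u^*$.

*Proof of Lemma 3.* Here $d_0=\gamma x\theta/(2+\gamma)$. Let the Markov policy $\pi$ use $x=-\gamma/2$ at time 0, $x=1$ at time 1, and $x=0$ afterward. All residuals after time 1 vanish. Starting from 0 against a fixed $\theta\in\{-1,1\}$, we have $P(X_1=0)=1/2+\gamma\theta/4$. By (3.3),
$$
v(\delta_0,\pi,\theta)-u^*(0)=\frac{\gamma}{2+\gamma}\Big[-\frac{\gamma\theta}{2}+\gamma\Big(\frac12+\frac{\gamma\theta}{4}\Big)\theta\Big]=\frac{\gamma^3\theta^2}{4(2+\gamma)}.
$$
The claim follows from $\theta^2=1$ and $\Pi_{\mathrm M}\subset\Pi_{\mathrm H}$. ∎

*Proof of Lemma 4.* Here $d_0=\gamma(1+x\theta)/2\ge0$. The first two terms of (3.3) therefore give a lower bound, whatever is played later.

For the first claim, start at 0 and let the Markov policy $\pi$ play $+1$ at time 0 and $-1$ afterward. Against a fixed $\theta$, put $\alpha=(1+\theta)/2\in[0,1]$. Then
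$$
v(\delta_0,\pi,\theta)-u^*(0)\ge\gamma\alpha+\gamma^2(1-\alpha)^2\ge\gamma^2(1-\alpha+\alpha^2)\ge\frac{3\gamma^2}{4}.
$$

For the second claim, start from $\nu$. Let $\pi$ play $+1$ at time 0. Afterward, let it play $+1$ if $X_0=0$ and $-1$ if $X_0=1$. A Markov adversary $\kappa$ uses fixed parameters $\theta_0,\theta_1$ in state 0 at times 0 and 1. With $\alpha=(1+\theta_0)/2$ and $\beta=(1+\theta_1)/2$,
$$
v(\nu,\pi,\kappa)-\nu(u^*)\ge\frac{\gamma\alpha}{2}+\frac{\gamma^2}{2}\big[(1-\alpha)\beta+(1-\beta)\big]\ge\frac{\gamma^2}{2}\big[1+\alpha(1-\beta)\big]\ge\frac{\gamma^2}{2}.
$$
∎
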